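\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\uX}{\underline{\mathcal{X}}}
\newcommand{\oX}{\overline{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A short proof of the duopoly price equilibrium in balancing markets with energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two storage firms that compete on price to absorb random energy imbalances typically randomize their bids. Taylor, Mathieu, Callaway, and Poolla gave explicit formulas for the unique equilibrium of this game. Their derivation uses an existence theorem for discontinuous games and an analysis of the atoms, gaps, and endpoints of the equilibrium distributions.

We give an elementary proof that needs neither. It establishes existence and uniqueness whenever the formulas define probability distributions. The probabilities that the two firms are dispatched second sum to one, and the equilibrium conditions bound this sum above by one. The case of equality yields the payoffs and both strategies at once. We also correct the original statement: the firms must be ordered by the fraction of volume they lose when undercut, and not by capacity. Ordering by capacity is valid under equal leakage and proportional initial charges, and can fail if either condition is dropped.
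\end{abstract}

\section{Introduction}\label{intro}
Storage that is paid to cancel imbalances in a power system faces a simple tradeoff. A low bid gets it dispatched first, while a high bid earns more on whatever its rival cannot absorb. Taylor, Mathieu, Callaway, and Poolla \cite{taylor} model this tradeoff as Bertrand-Edgeworth competition with random imbalances and dynamically coupled periods. Their main result \cite[Theorem~1]{taylor} gives the unique price equilibrium of the duopoly in closed form.

The proof in \cite{taylor}, which builds on \cite{acemoglu}, has four game-theoretic stages:
\begin{itemize}
\item an equilibrium exists by a theorem of Dasgupta and Maskin \cite{dasgupta},
\item its supports have no gaps and end at the price cap,
\item it has at most one atom, which is at the cap, and
\item the indifference equations are solved and the owner of the atom is identified.
\end{itemize}
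Such an analysis of supports and atoms is customary for capacity-constrained pricing \cite{osborne,fabra}. It is also customary for the model of sales with captive customers \cite{varian,narasimhan,baye}. Away from boundary cases, the storage game is the two-firm version of that model with rescaled payoffs, so the form of its equilibrium is classical. Recent work on sales \cite{myatt} and on the related all-pay auction \cite{ding} continues to rely on these structural properties.

Our contribution is a proof that dispenses with all four stages. Existence is checked by substitution. Uniqueness follows from a standard comparison of the firms' payoffs and one chain of inequalities, (\ref{chain}) below, that begins and ends with the number one. The chain is valid for arbitrary price distributions, so ties, atoms, and gaps never have to be ruled out.

Several ingredients come from earlier work. The payoff comparison, and the role of the ratio of captive to total demand, are familiar from the sales literature; see \cite{narasimhan,armstrong}. Our integration amounts to testing an equilibrium against a uniformly distributed deviation, a device used in \cite{bell} and in Lotto games. The closest arguments we know concern all-pay auctions. Hart \cite{hart} reduces them to games in expected bids by first solving the corresponding Lotto games, and Pavlov \cite{pavlov} determines payoffs in their correlated equilibria. The proof here solves no auxiliary game, and obtains strategies and payoffs from the same line. Finally, Lemma~\ref{greedy} condenses an induction from the appendix of \cite{taylor}. No result from these papers is assumed.

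Section~\ref{model} recalls the model. In Section~\ref{price}, we state the equilibrium, including the boundary cases in which the formulas do not apply. In Section~\ref{order}, we show that the convention of \cite{taylor}, under which firm one is the larger firm, makes the original statement false for some parameters. We also prove that the convention is correct in the settings where \cite{taylor} applies it. The proofs appear in the appendix.

\section{Storage in balancing markets}\label{model}
This section summarizes the two-firm model of \cite{taylor}. The rival of firm $i\in\{1,2\}$ is denoted by $-i$.

\subsection{Physical modeling}
Firm $i$ has capacity $S_i$, initial charge $S_i^0\in[0,S_i]$, and leakage $1-\alpha_i\in[0,1]$. If it absorbs $X_i^t$ in period $t$, its next state of charge is
\begin{equation}\label{dyn}
S_i^{t+1}=\alpha_iS_i^t+X_i^t,
\end{equation}
which must lie in $[0,S_i]$. The imbalances $B=(B^0,\dots,B^T)$ are real random variables with an arbitrary joint distribution.

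One firm has first priority throughout. In period $t$ it is offered $B^t$, and its rival is offered the remainder. A firm that is offered $Y$ takes as much as it can:\footnote{This is the merit-order solution of the allocation program (1)--(3) in \cite{taylor}. The later displays for $\uX_i$ and $\oX_i$ there omit $\alpha_i$ from the truncation limits; we follow the program. All references to \cite{taylor} are to the arXiv version.}
\begin{equation}\label{dispatch}
X_i^t=[Y]_{-\alpha_iS_i^t}^{S_i-\alpha_iS_i^t},\qquad\text{where } [Y]_a^b=\min\{\max\{Y,a\},b\}.
\end{equation}
Both firms' allocations therefore lie between $0$ and $B^t$. We write $\uX_i$ for the expected volume $\E\sum_{t=0}^T|X_i^t|$ when firm $i$ has first priority, and $\oX_i$ when it has second priority. These are finite because $|X_i^t|\le S_i$. We assume throughout that $\uX_1,\uX_2>0$, since otherwise one firm is never used.

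\subsection{Market modeling}
The firms choose prices $p_1,p_2\ge0$, independently of each other and of $B$. The lower price has first priority, and a fair coin settles ties. Conventional reserves cost $R>0$, so storage is dispatched only if it bids at most $R$. Thus a bid $x\le R$ earns firm $i$ an expected $x\uX_i$ with first priority and $x\oX_i$ with second priority, and a bid above $R$ earns nothing. A mixed strategy is any Borel probability distribution on $[0,\infty)$, and equilibrium means Nash equilibrium in mixed strategies.

\section{Price competition}\label{price}
We first reduce each firm's physical characteristics to one number, and then state the equilibrium.

\subsection{The value of priority}
Fix a realization of $B$. Call $y=(y^0,\dots,y^T)$ \textit{feasible for firm $i$} if each $y^t$ lies between $0$ and $B^t$, and setting $X_i^t=y^t$ in (\ref{dyn}) keeps the state of charge in $[0,S_i]$.

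\begin{lemma}\label{greedy}
Firm $i$'s allocation under first priority maximizes $\sum_{t=0}^T|y^t|$ over all sequences feasible for firm $i$. In particular, $\uX_i\ge\oX_i$.
\end{lemma}

The fraction of its volume that firm $i$ loses by being undercut is therefore
\[
d_i=1-\oX_i/\uX_i\in[0,1].
\]

\subsection{Price equilibrium}
\begin{theorem}\label{main}
Number the firms so that $d_1\le d_2$, and suppose that $0<d_1<1$. Then the pricing game has exactly one equilibrium. Its payoffs are
\[
\pi_1^*=R\oX_1,\qquad \pi_2^*=\frac{R\oX_1\uX_2}{\uX_1}.
\]
Its strategies are supported on $[L,R]$, where $L=R\oX_1/\uX_1$, and are given there by
\begin{align*}
\mu_1(x)&=\frac{R\oX_1\uX_2}{\uX_1\left(\uX_2-\oX_2\right)x^2}
+\frac{\uX_2\oX_1-\oX_2\uX_1}{\uX_1\left(\uX_2-\oX_2\right)}\,\delta(x-R),\\
\mu_2(x)&=\frac{R\oX_1}{\left(\uX_1-\oX_1\right)x^2},
\end{align*}
where $\delta(x-R)$ denotes a unit mass at $R$.
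\end{theorem}

These are the formulas of \cite[Theorem~1]{taylor}. Their denominators are nonzero only if $d_1,d_2>0$, and $\mu_2$ vanishes if $d_1=1$. The atom has weight $1-d_1/d_2$, which is nonnegative only if $d_1\le d_2$. Hence Theorem~\ref{main} covers every instance in which the formulas define mixed strategies. Its proof applies unchanged to any rule for assigning priority when $p_1=p_2$.

The next lemma treats all remaining values of $d_1\le d_2$. Its first two parts are the limiting cases noted in \cite{taylor}.

\begin{lemma}\label{boundary}
In the boundary cases, the equilibria are as follows.
\begin{enumerate}
\item If $d_1=d_2=1$, the only equilibrium is $p_1=p_2=0$.
\item If $d_1=d_2=0$, the only equilibrium is $p_1=p_2=R$.
\item If $0=d_1<d_2$, there is no equilibrium.
\end{enumerate}
\end{lemma}

\section{Analysis of the ordering of the firms}\label{order}
In \cite{taylor}, the firms are numbered so that $S_1\ge S_2$. We now examine when this implies $d_1\le d_2$.

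\subsection{Equal leakage}
\begin{lemma}\label{capacity}
Suppose that $\alpha_1=\alpha_2$ and $0\le S_1^0-S_2^0\le S_1-S_2$. Then $d_1\le d_2$, and $d_1=0$ only if $d_2=0$.
\end{lemma}

The second hypothesis says that firm one starts with at least as much stored energy, and at least as much free space, as firm two. It holds if $S_1\ge S_2$ and the initial charges are proportional to the capacities. Lemma~\ref{capacity} thus covers the studies of market horizon and leakage in \cite{taylor}. It also covers the capacity game there, in which the storages start empty and operate for one period, so that leakage plays no role.

\subsection{Unequal leakage or initial charge}
Table~\ref{examples} lists three deterministic markets with $S_1=4$ and $S_2=3$. The volumes follow directly from (\ref{dyn}) and (\ref{dispatch}). In market A, for example, firms one and two absorb $(3,4)$ and $(0,2)$ when firm one has priority, and $(0,4)$ and $(3,0)$ otherwise.

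\begin{table}[htb]
\caption{Markets in which $S_1>S_2$ but $d_1>d_2$.}\label{examples}
\centering
\begin{tabular}{c|ccc|cc|c}
\hline
Market & $(\alpha_1,\alpha_2)$ & $(S_1^0,S_2^0)$ & $B$ & $(\uX_1,\oX_1)$ & $(\uX_2,\oX_2)$ & $(d_1,d_2)$\\
\hline
A & $(0,1)$ & $(0,0)$ & $(3,6)$ & $(7,4)$ & $(3,2)$ & $(3/7,1/3)$\\
B & $(1,1)$ & $(2,0)$ & $(4)$ & $(2,1)$ & $(3,2)$ & $(1/2,1/3)$\\
C & $(0,1)$ & $(0,0)$ & $(3,7)$ & $(7,4)$ & $(3,3)$ & $(3/7,0)$\\
\hline
\end{tabular}
\end{table}

With the firms numbered by capacity, the formulas give $\pi_2^*=12R/7$ in market A and $\pi_2^*=3R/2$ in market B. In both, firm two can guarantee $2R$ by bidding $R$. The statement in \cite{taylor} therefore cannot hold as printed.\footnote{The step in \cite{taylor} that excludes an atom for the smaller firm enlarges the denominator of a subtracted term. This gives an upper bound, but is used there as a lower bound.} Theorem~\ref{main} gives the equilibrium of both markets once the labels are exchanged. After the same exchange, market C falls under the last part of Lemma~\ref{boundary}, so the existence claim in \cite[Lemma~1]{taylor} must also exclude that case.

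\section{Conclusion and future work}
Outside the boundary cases, the duopoly price equilibrium is the equality case of one elementary inequality. The storage dynamics affect the strategies only through $d_1$ and $d_2$, and any atom belongs to the firm with the smaller of the two. Under equal leakage and proportional initial charges, this is the larger firm. Our argument uses the fact that a firm's volume takes only two values. With three or more firms it depends on which rivals bid lower, and we do not know whether a comparable inequality exists.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{greedy}]
Let $x$ be the allocation under first priority, let $y$ be feasible, and put $g^t=|x^t|-|y^t|$. Let $e^t$ be the state of charge under $x$ minus that under $y$, so that $e^0=0$. Fix $t$, and let $\sigma=1$ if $B^t\ge0$ and $\sigma=-1$ otherwise. By (\ref{dyn}), $\sigma e^{t+1}=\alpha_i\sigma e^t+g^t$. We claim that
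\[
|e^{t+1}|\le|e^t|+g^t.
\]
If $g^t\ge0$, this is the triangle inequality. If $g^t<0$, then $|x^t|<|B^t|$, so $x^t$ leaves the storage full (if $\sigma=1$) or empty (if $\sigma=-1$). Then $|e^{t+1}|=\sigma e^{t+1}$, and the claim again follows. Summing over $t$ gives $\sum_tg^t\ge|e^{T+1}|\ge0$. The allocation under second priority is feasible, so taking expectations gives $\uX_i\ge\oX_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Given random prices $p_1,p_2$, let
\[
G_i(x)=\Prob(p_{-i}<x)+\tfrac12\Prob(p_{-i}=x)
\]
be the probability that firm $i$ has second priority when it bids $x$. Its payoff from that bid, divided by $\uX_i$, is
\[
u_i(x)=x\bigl(1-d_iG_i(x)\bigr)\quad\text{for }0\le x\le R,
\]
and $u_i(x)=0$ for $x>R$. The theorem asserts that both normalized payoffs equal $L=R(1-d_1)$, and that the prices lie in $[L,R]$ and satisfy
\begin{equation}\label{cdf}
\Prob(p_{-i}\le x)=\frac{1-L/x}{d_i},\qquad L\le x<R,\quad i=1,2.
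\end{equation}
Indeed, differentiating (\ref{cdf}) gives the stated densities. The right side rises from $0$ to $d_1/d_i\le1$, which leaves mass $1-d_1/d_2$ at $R$ for firm one and none for firm two.

\textit{Existence.} Under (\ref{cdf}), $u_i(x)=\min\{x,L\}$ for $x<R$, while $u_1(R)=L$ and $u_2(R)\le L$. Each firm therefore earns $L$, and no bid earns more.

\textit{Uniqueness.} Take any equilibrium, with normalized payoffs $v_i=\E u_i(p_i)\in[0,R]$. Then $u_i(x)\le v_i$ for all $x$, and hence $u_i(p_i)=v_i$ almost surely. Since $u_i(x)\le x$, we have $p_i\ge v_i$ almost surely. The rival thus earns $x$ from any bid $x<v_i$, so $v_{-i}\ge v_i$. The two payoffs consequently have a common value $v$, and $v\ge u_1(R)\ge L>0$. In particular, both prices lie in $[v,R]$ almost surely. Define
\[
Z_i=1-v/p_i,\qquad m=1-v/R,\qquad\text{so that}\quad 0\le Z_i\le m\le d_1\le d_2.
\]
The equality $u_i(p_i)=v$, and the inequality $u_i(x)\le v$ at $x=v/(1-z)$, give respectively
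\[
G_i(p_i)=\frac{Z_i}{d_i}
\qquad\text{and}\qquad
\Prob(Z_{-i}\le z)\ge G_i(x)\ge\frac{z}{d_i}\quad\text{for }0\le z\le m.
\]
Exactly one firm has second priority, so $\E G_1(p_1)+\E G_2(p_2)=1$. Therefore
\begin{equation}\label{chain}
\begin{aligned}
1=\sum_{i=1}^2\frac{\E Z_i}{d_i}
&=\sum_{i=1}^2\frac1{d_i}\int_0^m\Prob(Z_i>z)\,dz\\
&\le\sum_{i=1}^2\frac1{d_i}\int_0^m\left(1-\frac{z}{d_{-i}}\right)dz
=1-\left(1-\frac m{d_1}\right)\left(1-\frac m{d_2}\right)\le1.
\end{aligned}
\end{equation}
Both inequalities must be equalities. Since $m\le d_1\le d_2$, the second gives $m=d_1$, that is, $v=L$. The first gives $\Prob(Z_i\le z)=z/d_{-i}$ for almost every $z\in[0,m)$, and hence for every such $z$ by right continuity. Substituting $z=1-L/x$ yields (\ref{cdf}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{boundary}]
We keep the notation of the preceding proof. Suppose that $d_1=d_2=1$, so that $L=0$. Every bid earns zero against a price of zero, so $(0,0)$ is an equilibrium. The uniqueness argument used $L>0$ only to obtain $v>0$, and from this it deduced $v=L$. Hence $v=0$ in every equilibrium. This forces $G_i(x)=1$ for all $x\in(0,R]$, so both prices are zero almost surely.

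If $d_i=0$, then $u_i(x)=x$ on $[0,R]$, and $R$ is firm $i$'s only best response to any strategy. This proves the second part. In the third, firm one must bid $R$. Then $u_2(x)=x$ for $x<R$ but $u_2(R)=R(1-d_2/2)<R$, so firm two has no best response.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{capacity}]
Let $\alpha=\alpha_1=\alpha_2$ and $W^t=S_1^t+S_2^t$. Under either priority order, the firms absorb the imbalance until it is exhausted or both reach their limits, so
\[
X_1^t+X_2^t=\left[B^t\right]_{-\alpha W^t}^{S_1+S_2-\alpha W^t},\qquad W^{t+1}=\alpha W^t+X_1^t+X_2^t.
\]
This recursion does not involve the order, so neither does $|X_1^t|+|X_2^t|=|X_1^t+X_2^t|$. Hence $\uX_1+\oX_2=\oX_1+\uX_2$, or equivalently $d_1\uX_1=d_2\uX_2$.

Now apply firm two's first-priority allocation to firm one. Firm one's state of charge then exceeds firm two's by $\alpha^t(S_1^0-S_2^0)\in[0,S_1-S_2]$, so this allocation is feasible for firm one. Lemma~\ref{greedy} gives $\uX_1\ge\uX_2>0$, and both claims follow.
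\end{proof}

\end{document}
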